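# Recovering a Deterministic Market from the Tikhonov Path of Mean-Variance Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add the penalty $\frac\varepsilon2\|u\|^2$ to the continuous-time mean-variance criterion, and let $M(\varepsilon)$ be the optimal expected terminal wealth. This paper asks whether the curve $M$ determines the market. We consider unconstrained portfolios, zero interest rate and bounded deterministic coefficients. The curve then encodes a hull in the upper half-plane, grown by a chordal Loewner equation whose driving measure is the spectrum of the covariance matrix. Suppose that the eigenvalues carrying a risk premium are bounded away from zero and that the hull has locally connected boundary. We prove that $M$ determines the market among deterministic markets, up to a change of clock and of asset coordinates, if and only if the hull is a slit.

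For identical assets with constant excess return $b>0$, a positive volatility path is determined whenever its local Hölder-$\frac12$ constant is below $\sqrt2\,b$, and this constant is optimal. A Heston variance path that satisfies the Feller condition and is revealed at time zero is almost surely determined if $\xi^2\le2b^2$, where $\xi$ is the volatility of variance. It is almost surely not determined if $\xi^2>2b^2$. For uniformly Lipschitz, uniformly positive and bounded variance paths, a data error $\delta$ causes a worst-case reconstruction error of $|\log\delta|^{-1+o(1)}$.

**AMS subject classifications:** 93E20, 91G10, 34A55, 30C35, 60J67.

**Keywords:** Mean-variance portfolio selection; Tikhonov regularization; inverse problem; Loewner equation; logarithmic stability.

## 1. Introduction

With deterministic coefficients, the mean-variance frontier says very little about the market. At zero interest rate, the solution of Zhou and Li [2] shows that it depends on one number, the time integral of the squared market price of risk. The level of the volatility is invisible, and so is the order in which calm and turbulent periods occur.

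Zhang and Li [1] add a Tikhonov penalty in order to select a portfolio when assets are redundant. They prove convergence to the minimum-norm optimizer as $\varepsilon\downarrow0$. For two identical assets they also solve a Riccati equation and plot the expected terminal wealth against $\varepsilon$. Because the penalty is charged on dollar positions, this curve depends on more than the price of risk. We ask how much more: *can the market be read off from the curve?*

The starting point is that the regularized Riccati equation becomes Loewner's differential equation when $-\varepsilon$ is treated as a complex variable. Trading grows a set in the upper half-plane. The curve records the final set, and the market is the history of its growth. A simple arc can be grown in only one way, whereas a half-disc can be enclosed from the left or from the right.

The scope of the results should be kept in mind. Both the true market and its competitors have deterministic coefficients; Remark 4.4 shows that uniqueness fails if arbitrary random competitors are admitted. The slit criterion is proved to be necessary only for hulls with locally connected boundary. Portfolios are unconstrained, although a long-only constraint would be slack throughout Section 5.

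Related inverse problems use other data. Nakano [3] recovers a scalar weight in a stochastic control problem from an optimal control, and Ekström and Hobson [4] recover a time-homogeneous diffusion from perpetual option prices. We know of no earlier work on recovering a market from its Tikhonov path.

On the analytic side, uniqueness of the chain of a slit goes back to Loewner. In the radial setting, Pommerenke [7] showed that a pathwise connected complement can be generated by a measurable point driver. Hotta and Schleißinger [8] gave necessary conditions for a chain to be unique, together with uniquely generated non-slit examples that are not locally connected. Tracing a Jordan hull in either direction appears in [9]. Section 4 builds on these ideas, with the added requirement that each chain come from a market with positive variance. Loewner chains also describe spectral measures in monotone probability [15]. The two thresholds below rest on the theorems of Lind [10] and of Rohde and Schramm [13].

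The paper makes four contributions.

- First, we show that the curve and the hull determine each other, under the eigenvalue condition (A2) below. The curve also determines the joint law of all the optimal terminal wealths (Theorem 3.1).
- Second, under (A2) and for hulls with locally connected boundary, we characterize the identifiable markets. Every market in this class has the same curve as a one-asset market (Theorem 4.3).
- Third, for identical assets with constant excess return, we find the optimal Hölder constant for identification and the exact threshold for Heston paths (Theorems 5.1 and 5.2).
- Finally, for Lipschitz variance paths in that model, we determine the stability of the inverse problem up to a power of $\log|\log\delta|$ (Theorem 5.3).

**Two markets with one curve.** Take one asset, $b=1$, $T=1$, and either of the variance paths
$$
\sigma_t^2=\big(3-\sqrt{1-t}\big)\big(3-2\sqrt{1-t}\big),\qquad
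\tilde\sigma_t^2=\big(1+\sqrt{1-t}\big)\big(1+2\sqrt{1-t}\big).\tag{1.1}
$$
The first rises from $2$ to $9$, and the second falls from $6$ to $1$. In both markets, and for every $\varepsilon>0$, the number $M(\varepsilon)$ is the positive root of
$$
\varepsilon M(1+M)+3M=1 .
$$
Their common hull is a half-disc. By contrast, a positive Lipschitz variance path shares its curve with no other path having the same $b$.

Section 2 fixes notation and recalls facts about hulls. Section 3 derives the Loewner flow. Section 4 proves the identification theorem. Section 5 treats the redundant-asset model. Section 6 concludes, and the appendix proves a derivative estimate and verifies (1.1).

## 2. Problem Formulation and Preliminaries

### 2.1. Notation

A *market* is a triple $(T,B,\sigma)$ satisfying the following assumption.

**(A1)** The functions $B:[0,T]\to\mathbb R^m$ and $\sigma:[0,T]\to\mathbb R^{m\times d}$ are deterministic, Borel and bounded.

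Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration, and let $\mathbb H^2$ be the space of square-integrable predictable $\mathbb R^m$-valued processes. For $u\in\mathbb H^2$ and $\varepsilon>0$, put
$$
dX_t=u_t^\top(B_t\,dt+\sigma_t\,dW_t),\quad X_0=0,\qquad
J_\varepsilon(u)=\tfrac12\operatorname{Var}X_T-\mathbb EX_T+\tfrac\varepsilon2\|u\|_{\mathbb H^2}^2 .
$$
The strongly convex functional $J_\varepsilon$ has a unique minimizer $u^\varepsilon$, with wealth $X^\varepsilon$. The *curve* of the market is
$$
M(\varepsilon)=\mathbb EX_T^\varepsilon .
$$
With initial wealth $x_0$ and variance weight $\lambda$, as in [1], the optimal mean is $x_0+\lambda^{-1}M(\varepsilon/\lambda)$. Our normalization therefore loses nothing.

The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. Hulls

Let $\mathbb C^+$ be the open upper half-plane. A *hull* is a bounded, relatively closed set $A\subset\mathbb C^+$ such that $\mathbb C^+\setminus A$ is a simply connected domain. There is a unique conformal map $g_A:\mathbb C^+\setminus A\to\mathbb C^+$ with
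$$
g_A(z)=z+\operatorname{hcap}(A)/z+O(z^{-2}).
$$
We write $\operatorname{fill}E$ for the complement in $\mathbb C^+$ of the unbounded component of $\mathbb C^+\setminus E$. We use three classes of hulls.

- A *slit* is a set $\gamma(0,1]\subset\mathbb C^+$, where $\gamma$ is a simple arc with $\gamma(0)\in\mathbb R$.
- A hull is *tame* if $g_A^{-1}$ extends continuously to $\mathbb C^+\cup\mathbb R$. This is equivalent to local connectedness of $\partial(\mathbb C^+\setminus A)$ [6, Theorem 2.1].
- A hull is *positive* if $\overline A\cap\mathbb R\subset(0,\infty)$. Then $g_A$ extends conformally across $(-\infty,0]$, and we put $G_A=g_A-g_A(0)$.

The following facts are standard; see [5, Chapters 3 and 4] and [20].

**(H1)** The capacity $\operatorname{hcap}$ is strictly increasing and subadditive, and $\operatorname{hcap}A\le C\operatorname{diam}(A)\sup_A\operatorname{Im}z$. If $A\subset A'$, then $E=g_A(A'\setminus A)$ is a hull, $g_{A'}=g_E\circ g_A$, and $\operatorname{hcap}E=\operatorname{hcap}A'-\operatorname{hcap}A$.

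**(H2)** If $E\subset\{|z-x|\le r\}$ with $x$ real, then $\operatorname{hcap}E\le r^2$ and $|g_E(z)-z|\le3r$. For $|z-x|\ge2r$,
$$
\Big|g_E(z)-z-\frac{\operatorname{hcap}E}{z-x}\Big|\le\frac{Cr\operatorname{hcap}E}{|z-x|^2}.
$$

**(H3)** (Beurling estimate.) Let $D\subset\mathbb C^+\setminus A$ be a domain whose closure meets $A\cup\mathbb R$, with $A\cup D\subset\{|z|\le R\}$. Then $\operatorname{diam}g_A(D)\le C\sqrt{R\operatorname{diam}D}$.

**(H4)** We have $|g_E^{-1}(w)-w|\le\operatorname{hcap}(E)/\operatorname{Im}w$. By (H1) and Rouché's theorem, this has the following consequence. Suppose that one of $A,A'$ contains the other, their capacities differ by at most $\zeta$, and $\operatorname{Im}g_A(z)>2\sqrt\zeta$. Then $z\notin A'$ and
$$
|g_{A'}(z)-g_A(z)|\le2\zeta/\operatorname{Im}g_A(z).
$$

**(H5)** A slit $A$ is tame, and the hulls contained in it are its initial segments. As $x$ increases through $\mathbb R$, the point $g_A^{-1}(x)$ runs along the real axis, up the slit, back down, and along the real axis again. The maps $g_s$ of the segments of capacity $2s$ satisfy
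$$
\partial_sg_s=\frac2{g_s-U(s)},\tag{2.1}
$$
where the *driver* $U(s)$ is the image of the tip and is continuous.

## 3. Market, regularization curve, and the Loewner flow

Let $\Sigma_t=\sigma_t\sigma_t^\top$, and let $\Pi_t(x)$ be its eigenprojection for the eigenvalue $x$. Define
$$
\nu_t=\sum_x|\Pi_t(x)B_t|^2\,\delta_x,\qquad\beta_t=\int_0^t|B_r|^2dr,
$$
and consider the equation
$$
\dot z_t=\int\frac{z_t}{z_t-x}\,\nu_t(dx)=|B_t|^2+\int\frac{x\,\nu_t(dx)}{z_t-x}.\tag{3.1}
$$
Backward in time, $|\operatorname{Im}z_t|$ does not decrease and negative solutions move to the left. Hence the map $F_t:z_t\mapsto z_0$ is defined, holomorphic and injective on $\mathbb C\setminus[0,\infty)$.

For large $|z_0|$ the forward solution exists on $[0,T]$, and $G_t=F_t^{-1}$ satisfies
$$
G_t(z)=z+\beta_t+\frac1z\int_0^t|\sigma_r^\top B_r|^2dr+O(z^{-2}).
$$
Thus the sets $K_t=\mathbb C^+\setminus F_t(\mathbb C^+)$ are increasing hulls with continuous capacity, and $G_t=g_{K_t}+\beta_t$. After the shift by $\beta_t$, equation (3.1) is the chordal Loewner equation. We write $F=F_T$ and call $K=K_T$ the *hull of the market*.

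**Theorem 3.1.** *Under (A1), for every $\varepsilon>0$,*
$$
F(-\varepsilon)=-\varepsilon\big(1+M(\varepsilon)\big),\qquad
X_T^\varepsilon=1+M(\varepsilon)-\exp\big(-N_\varepsilon-\tfrac12\operatorname{Var}N_\varepsilon\big).\tag{3.2}
$$
*Here $(N_\varepsilon)_{\varepsilon>0}$ is a centered Gaussian process with*
$$
\operatorname{Cov}(N_\varepsilon,N_{\varepsilon'})=\log\frac{F(-\varepsilon)-F(-\varepsilon')}{\varepsilon'-\varepsilon},\tag{3.3}
$$
*extended to the diagonal by continuity. Consequently, the values of $M$ on any set with an accumulation point in $(0,\infty)$ determine $K$ and the joint law of $(X_T^\varepsilon)_{\varepsilon>0}$.*

**Proof.** There are three steps.

**Step 1: A candidate control.** Let $z_t=-a_t$ solve (3.1) with $a_T=\varepsilon$. Then $\varepsilon\le a_t\le a_0$, and
$$
\dot a_t=-a_tB_t^\top\alpha_t,\qquad\alpha_t:=(\Sigma_t+a_tI)^{-1}B_t .
$$
Let $\mathcal E$ solve $d\mathcal E_t=-\mathcal E_t\,\alpha_t^\top\sigma_t\,dW_t$ with $\mathcal E_0=1$. Put $\chi_t=a_t\mathcal E_t/\varepsilon$ and $u_t=\alpha_t\chi_t$. Since $\alpha$ is bounded, $u\in\mathbb H^2$. Itô's formula gives $d\chi=-dX$, so
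$$
X_T=a_0/\varepsilon-\mathcal E_T,\qquad\mathbb EX_T=a_0/\varepsilon-1 .
$$

**Step 2: Optimality.** By the Itô duality of [1, Section 3], the gradient of $J_\varepsilon$ is $BY+\sigma Z+\varepsilon u$, where $dY=Z^\top dW$ and $Y_T=X_T-\mathbb EX_T-1$. For the candidate, $Y=-\mathcal E$ and $Z=\mathcal E\sigma^\top\alpha$. The gradient is therefore
$$
\mathcal E\,(-B+\Sigma\alpha+a\alpha)=0 .
$$
So $u=u^\varepsilon$, and (3.2) holds with $N_\varepsilon=\int_0^T\alpha_t^\top\sigma_t\,dW_t$.

**Step 3: The covariance.** Let $a'$ correspond to $\varepsilon'\ne\varepsilon$. Subtracting the two equations gives
$$
\frac d{dt}\log|a_t-a_t'|=-\int\frac{x\,\nu_t(dx)}{(x+a_t)(x+a_t')}=-\alpha_t^\top\Sigma_t\alpha_t' .
$$
Integration over $[0,T]$ proves (3.3). The last assertion follows from the identity theorem for $F$. ∎

**Remark 3.2.** The function $\varepsilon/a_t$ is the Riccati solution of [1]. The right side of (3.3) is the Grunsky kernel of $F$, and the computation in Step 3 is familiar from the coupling of Loewner flows with the Gaussian free field [16]. Here it shows that the joint law of the optimal payoffs cannot separate two markets whose expected payoffs agree for all $\varepsilon$.

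### 3.1. Profiles and identifiability

Rotating the assets or the Brownian motion leaves $\nu_t$ unchanged. A change of clock leaves $F$ unchanged. To remove these invariances, let $\tau(q)=\inf\{t:\beta_t\ge q\}$ and define the *profile*
$$
\pi_q=\nu_{\tau(q)}/|B_{\tau(q)}|^2\qquad\text{for a.e. }q\in[0,\beta_T].
$$
In the clock $q=\beta_t$, equation (3.1) reads
$$
\frac{dz}{dq}=\int\frac z{z-x}\,\pi_q(dx).\tag{3.4}
$$
Markets with the same profile therefore have the same family of hulls and the same curve.

**Definition 3.3.** A market is *identifiable* if every market satisfying (A1) with the same curve, of any horizon and dimensions, has the same profile.

For one asset with a known constant excess return $b>0$, knowing the profile means knowing $T$ and knowing $\sigma_t^2$ for almost every $t$.

We impose the next condition on the true market, but not on its competitors. It allows $\Sigma_t$ to be singular.

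**(A2)** $\beta_T>0$, and there is $c_0>0$ such that $\nu_t([0,c_0))=0$ for a.e. $t$.

**Lemma 3.4.** *Under (A1) and (A2), $K$ is a nonempty positive hull. Every market with the same curve, including the given one, satisfies*
$$
\beta_t=-g_{K_t}(0),\qquad G_t=G_{K_t}\qquad\text{for all }t.\tag{3.5}
$$

**Proof.** The capacity of $K$ is at least $c_0\beta_T>0$. The point $0$ is an equilibrium of (3.1). Solutions starting in $(-\infty,0]$ therefore stay there, at distance at least $c_0$ from the singularities. Solutions from nearby points also survive until $T$, so $K$ is positive. Moreover $\log(a_0/\varepsilon)\le\beta_T/c_0$, so $M$ is bounded.

In any market with this curve, the hulls $K_t\subset K$ are positive and $G_t(-a_0)=-a_t$. Since $0<a_t\le a_0=\varepsilon(1+M(\varepsilon))\to0$ as $\varepsilon\downarrow0$, we get $G_t(0)=0$. This is (3.5). ∎

In particular $F=G_K^{-1}$ under (A2), so the hull determines the curve.

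## 4. Boundary tracing, one-asset markets, and identification

The first lemma shows that trading in a single asset can complete any part of a tame positive hull.

**Lemma 4.1.** *Let $K$ be a tame positive hull and let $A\subset K$ be a hull. There are increasing hulls $(A^t)_{0\le t\le T'}$ from $A$ to $K$, and a Borel function $V$ bounded above and away from zero, such that*
$$
G_{A^t}(z)=G_A(z)+\int_0^t\frac{G_{A^r}(z)}{G_{A^r}(z)-V_r}\,dr,\qquad z\in\mathbb C^+\setminus K.\tag{4.1}
$$

**Proof.** We trace the boundary of $K$ from left to right.

**Step 1: The hulls.** Let $f=g_K^{-1}$. Choose $g_K(0)<x_0<x_1$ so that $f$ is real on $\mathbb R\setminus(x_0,x_1)$. For $x\in[x_0,x_1]$, set
$$
A_x=\operatorname{fill}\big(A\cup f([x_0,x])\big),\qquad h(x)=\operatorname{hcap}A_x,\qquad\phi_x=g_{A_x}\circ f .
$$
The $A_x$ are hulls because $A\cup f([x_0,x])\cup\mathbb R$ is connected. They increase from $A$ to $K$, since $f(\mathbb R)=\partial(\mathbb C^+\setminus K)$.

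**Step 2: Local growth.** Let $D=\{w\in\mathbb C^+:|w-x|<r\}$. The domain $f(D)$ lies in $\mathbb C^+\setminus A_x$, and its closure contains $f(x)\in A_x\cup\mathbb R$. By (H3) and the uniform continuity of $f$ on bounded sets,
$$
\operatorname{diam}\phi_x(D)\le\varpi(r),
$$
where $\varpi(0+)=0$ and $\varpi$ does not depend on $x$. Hence $U(x)=\lim_{w\to x}\phi_x(w)$ exists. It is real because $f(x)\notin\mathbb C^+\setminus A_x$.

Let $x<x'<x+r$. The hull $g_{A_x}(A_{x'}\setminus A_x)$ is the filling of a set of limit points of $\phi_x(D)$. It thus lies within $\varpi(r)$ of $U(x)$. By (H1) and (H2),
$$
|g_{A_{x'}}-g_{A_x}|\le3\varpi(r),\qquad|U(x')-U(x)|\le4\varpi(r),\qquad h(x')-h(x)\le\varpi(r)^2 .
$$
So $U$, $h$ and $O(x):=g_{A_x}(0)$ are continuous.

**Step 3: Positivity.** Suppose that $U(x)\le O(x)$. The map $g_{A_x}^{-1}$ extends across $(-\infty,O(x)]$ and sends it onto $(-\infty,0]$. Then $f(x)\le0$, and so $x=g_K(f(x))\le g_K(0)$, a contradiction. Hence $v=U-O$ is continuous and strictly positive on $[x_0,x_1]$.

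**Step 4: The equation.** Fix $z\in\mathbb C^+\setminus K$, or $z=0$. Then $|g_{A_x}(z)-U(x)|$ is bounded below, by $\operatorname{Im}g_K(z)$ or by $\min v$ respectively. Summing the expansion in (H2) over partitions with mesh tending to zero gives the Stieltjes equation
$$
dg_{A_x}(z)=\frac{dh(x)}{g_{A_x}(z)-U(x)}.
$$
At $z=0$ it says $dO=-dh/v$. Put $t(x)=O(x_0)-O(x)$, so that $dh=v\,dt$. Then
$$
dG_{A_x}=\frac{v\,dt}{G_{A_x}-v}+dt=\frac{G_{A_x}}{G_{A_x}-v}\,dt .
$$
The function $t(x)$ is continuous and nondecreasing. On any interval where it is constant, so are $h$ and $A_x$. Composing $A_x$ and $v$ with its generalized inverse gives (4.1). ∎

**Lemma 4.2.** *A nonempty tame hull $K$ that is not a slit contains two slits, neither of which contains the other.*

**Proof.** Suppose that the slits in $K$ are totally ordered by inclusion. Let $f=g_K^{-1}$, and choose $x_0<x_1$ so that $f$ is real on $\mathbb R\setminus(x_0,x_1)$.

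A path contains an arc with the same endpoints. So if $f(x)\in\mathbb C^+$, there is a slit $\Gamma_x\subset f(\mathbb R)$ with tip $f(x)$. It is the only slit in $K$ with that tip, because nested slits with the same tip coincide. Put $\Gamma_x=\varnothing$ when $f(x)$ is real. By uniqueness,
$$
\Gamma_{x'}\subset\Gamma_x\cup f([x\wedge x',x\vee x']).\tag{4.2}
$$

Choose $y_n\to x$ in $[x_0,x_1]$ such that $\operatorname{hcap}\Gamma_{y_n}$ is nondecreasing and tends to the supremum of these capacities. For $k\le n$ we have $\Gamma_{y_k}\subset\Gamma_{y_n}$. Taking $x'=y_n$ in (4.2) and letting $n\to\infty$ gives $\Gamma_{y_k}\subset\Gamma_x$. Thus $\Gamma_x$ has maximal capacity and contains every $\Gamma_{x'}$.

It follows that $f(\mathbb R)\cap\mathbb C^+=\Gamma_x$. Then $\mathbb C^+\setminus K$ is open and closed in the connected set $\mathbb C^+\setminus\Gamma_x$. Hence $K=\Gamma_x$, a contradiction. ∎

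**Theorem 4.3.** *Assume (A1) and (A2), and let $K$ be the hull of the market.*

*(i) If $K$ is a slit, the market is identifiable.*

*(ii) If $K$ is tame, the same curve is produced by a one-asset market with $B\equiv1$, horizon $\beta_T$, and volatility bounded above and away from zero.*

*(iii) If $K$ is tame and is not a slit, there are two such one-asset markets with different profiles.*

*In particular, when $K$ is tame, the market is identifiable if and only if $K$ is a slit.*

**Proof.** We take the assertions in order.

**Step 1: Slits.** By Theorem 3.1, any market with the same curve has final hull $K$. By (H5), its intermediate hulls are initial segments of $K$. Every initial segment occurs, since the capacity is continuous in time. By (3.5), a segment $A$ occurs at clock value $q=-g_A(0)$, with flow map $G_A$. The flow of (3.4) is therefore the same in all these markets.

Differentiate this flow in $q$ at a countable set of starting points accumulating in $\mathbb C^+\setminus K$. For a.e. $q$, this gives the Cauchy transform of $\pi_q$ on a set accumulating in $\mathbb C^+$. That determines $\pi_q$.

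**Step 2: Realization.** Apply Lemma 4.1 with $A=\varnothing$. Equation (4.1) is (3.1) for $B\equiv1$ and $\sigma^2=V$. This market has $G_{T'}=G_K$, so it has the given curve. Its horizon is $T'=-g_K(0)=\beta_T$.

**Step 3: Non-uniqueness.** Let $\Gamma,\Gamma'$ be given by Lemma 4.2. Apply Lemma 4.1 to $\varnothing\subset\Gamma$, then to $\Gamma\subset K$, and concatenate the two variance paths. The resulting market has final hull $K$ and passes through $\Gamma$. Do the same with $\Gamma'$. One increasing family of hulls cannot contain both slits, so the two profiles differ. ∎

**Remark 4.4.** Some restriction on the competitors is necessary. For any deterministic market, $1/F$ maps $\mathbb C^+$ into the lower half-plane, behaves like $1/z$ at infinity, and is holomorphic and real on $(-\infty,0)$ and near infinity. It is thus the Cauchy transform of a compactly supported law on $[0,\infty)$.

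Let $\vartheta$ be a function of $W_1$ with that law. Take $T=2$, $\sigma=0$ and $B_t=\sqrt\vartheta\,\mathbf 1_{\{t>1\}}$. Since $\mathbb E[1/(\vartheta+\varepsilon)]=1/(\varepsilon(1+M))$, the control $u=(1+M)B/(\vartheta+\varepsilon)$ has $\mathbb EX_T=M$ and zero gradient. So every deterministic curve is also the curve of a random market, albeit one that admits arbitrage unless $M\equiv0$.

## 5. Redundant-risky-asset model

Consider $n$ identical assets with constant excess return $b>0$ and a common Borel volatility $\sigma_t$ lying between two positive constants. The model of [1] has $n=2$ and constant $\sigma$. Here $\nu_t=nb^2\delta_{n\sigma_t^2}$, so (A2) holds.

Passing from one asset to $n$ assets dilates the hull by $n$ and replaces $M(\varepsilon)$ by $M(\varepsilon/n)$. We therefore take $n=1$. The optimal control of Theorem 3.1 is then positive, so it is also optimal under a long-only constraint.

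Write $V=\sigma^2$. Equation (3.1) becomes (2.1) in the *capacity time* $s$, with
$$
s=\frac{b^2}2\int_0^tV_r\,dr,\qquad U(s)=V_t-b^2t,\qquad g_s(0)=-b^2t.\tag{5.1}
$$

Each failure of identifiability below comes from Theorem 4.3(iii). After a linear change of time, it is therefore witnessed within this model, by a different volatility path with the same $b$ and $T$.

### 5.1. The Hölder threshold

For a function $\varphi$ on a compact interval, let
$$
\ell(\varphi)=\lim_{r\downarrow0}\ \sup_{0<|t-t'|\le r}\frac{|\varphi_t-\varphi_{t'}|}{|t-t'|^{1/2}}.
$$

**Theorem 5.1.** *In this model the following statements hold.*

*(i) If $\ell(\sigma)<\sqrt2\,b$, the hull is a slit and the market is identifiable.*

*(ii) For every $T>0$ and every finite $\ell_0\ge\sqrt2\,b$, there is a non-identifiable market with $\ell(\sigma)=\ell_0$.*

*(iii) If $\sigma$ is a step function that is not a.e. constant, the market is not identifiable.*

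**Proof.** We translate the condition to the driver and then apply Theorem 4.3.

**Step 1: The two Hölder constants.** Let $\sigma$ be continuous. By (5.1), uniformly over short increments,
$$
|\Delta U|=2\sigma_t|\Delta\sigma|(1+o(1))+O(\Delta t),\qquad\Delta s=\tfrac12b^2\sigma_t^2\,\Delta t\,(1+o(1)).
$$
Hence $\ell(U)=2\sqrt2\,\ell(\sigma)/b$.

**Step 2: Below the threshold.** Lind [10, Theorem 2] proved that a driver with Hölder-$\frac12$ seminorm less than $4$ generates a slit. Under (i), finitely many consecutive intervals on which this applies cover the whole time interval. Each resulting slit starts at the image of the preceding tip. Their concatenation $K$ is thus a slit.

**Step 3: At and above the threshold.** Let $k=2\sqrt2\,\ell_0/b\ge4$ and $U(s)=1+k\sqrt{1-s}$ on $[0,1]$. Solve $O'=2/(O-U)$ with $O(0)=0$. Set $t=-O/b^2$ and $V=U-O\ge1$. Then (5.1) holds, and $\ell(\sigma)=\ell_0$.

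By [11] and [12, Propositions 3.2 and 3.4], the final hull is the region cut off from $\mathbb C^+$ by a Jordan arc with two distinct real endpoints. It is tame and is not a slit. The rescaling $\sigma_t\mapsto\sqrt p\,\sigma_{t/p}$ multiplies the horizon and the hull by $p$, and preserves $b$ and $\ell(\sigma)$. This proves (ii).

**Step 4: Jumps.** Under (iii), Step 2 shows that $F$ is a finite composition of slit maps and translations. So $K$ is tame. If $K$ were a slit, (H5) would make $U$ equal a.e. to a continuous function, which it is not. ∎

### 5.2. Heston variance paths

On a separate probability space, let
$$
dV_t=k(\bar V-V_t)\,dt+\xi\sqrt{V_t}\,d\widehat W_t,\qquad V_0,k,\bar V,\xi>0,\quad2k\bar V\ge\xi^2 .
$$
The paths are continuous and strictly positive. Each path on $[0,T]$ defines a deterministic market, in which the investor knows the whole path at time zero.

**Theorem 5.2.** *If $\xi^2\le2b^2$, almost every path defines an identifiable market. If $\xi^2>2b^2$, almost every path defines a non-identifiable market.*

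**Proof.** The hull is locally a Schramm–Loewner hull.

**Step 1: The driver.** By (5.1), the martingale part of $U$ has quadratic variation
$$
\xi^2\int_0^tV_r\,dr=\kappa s,\qquad\kappa:=2\xi^2/b^2 .
$$
Its drift in the time $s$ is $2\big(k(\bar V-V)-b^2\big)/(b^2V)$.

Stop at $\tau_j=T\wedge\inf\{t:V_t\notin(1/j,j)\}$. Up to this time both $s$ and the drift are bounded. Continue $U$ afterwards as $\sqrt\kappa$ times an independent Brownian motion. By Girsanov's theorem, the law of the continued process is absolutely continuous with respect to that of the driver of $\mathrm{SLE}_\kappa$ started at $V_0$.

Almost surely $\tau_j=T$ for some $j$. So any property that the $\mathrm{SLE}_\kappa$ hulls almost surely have at all positive times also holds almost surely for $K$.

**Step 2: The two phases.** Almost surely, $\mathrm{SLE}_\kappa$ is generated by a continuous curve and all its hulls are tame. This is proved in [13] for $\kappa\ne8$ and in [14] for $\kappa=8$. For $\kappa\le4$ the hulls are slits [13].

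For $\kappa>4$, each real point $V_0+x$ with $x>0$ is swallowed at an almost surely finite time $T_x$ [5, Chapter 6]. The time $T_x$ is monotone in $x$ and has the law of $x^2T_1$, so $T_x\to0$ as $x\downarrow0$. A slit swallows no real point other than its base. Hence no hull at a positive time is a slit. Theorem 4.3 finishes the proof. ∎

For the value $b=0.08$ used in [1], the critical $\xi$ is about $0.113$. It does not depend on $k$, $\bar V$, $V_0$ or $T$.

### 5.3. Stability

Fix $b,T>0$ and $L>1$. Let $\mathcal V$ be the set of $L$-Lipschitz functions $V:[0,T]\to[1/L,L]$. By Theorem 5.1, their hulls are slits. Define
$$
\omega(\delta)=\sup\Big\{\|V-\tilde V\|_\infty:\ V,\tilde V\in\mathcal V,\ \sup_{1\le\varepsilon\le2}|M(\varepsilon)-\tilde M(\varepsilon)|\le\delta\Big\}.
$$

**Theorem 5.3.** *There are $c,C,\delta_0>0$, depending only on $b,T,L$, such that for $0<\delta\le\delta_0$,*
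$$
\frac c{|\log\delta|}\le\omega(\delta)\le\frac{C(\log|\log\delta|)^{5/3}}{|\log\delta|}.
$$

The upper bound needs the following estimate, which is proved in the appendix. It is related to the derivative formulas of Friz and Shekhar [17] and to Wong's results on the smoothness of slits [18]. The lower bound is a dimension argument in the spirit of Mandache [19].

**Lemma 5.4.** *Uniformly in $V\in\mathcal V$, $t\le T$ and $w=x+iy\in\mathbb C^+$,*
$$
c|w-V_t|\le|F_t'(w)|\,|F_t(w)-V_0|\le C|w-V_t|.\tag{5.2}
$$
*Moreover, with $Q=(F-V_0)^2$ and $|w|\le L+2$,*
$$
|Q'(w)|\le C,\qquad|F'(w)|+|Q''(w)|\le Cy^{-1/2}.\tag{5.3}
$$

**Proof of Theorem 5.3.** Put $N=|\log\delta|$. Steps 1–5 prove the upper bound, for a pair $V,\tilde V$ as in the definition of $\omega$. Step 6 proves the lower bound. The hulls are uniformly bounded, so (H2) and reflection give $|F(z)-z|\le C$ on $\mathbb C\setminus[0,\infty)$.

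**Step 1: Continuation towards the real axis.** By (3.2), $|F-\tilde F|\le2\delta$ on $[-2,-1]$. For $|x|\le L+1$ and $0<y\le1$, this interval has harmonic measure at least $cy$ in $\mathbb C^+$ seen from $x+iy$. The two-constants theorem gives
$$
|F-\tilde F|(x+iy)\le Ce^{-cyN}.
$$
Take $y_0=C_1(\log N)/N$ with $C_1$ large. Put $d=\tilde V_0-V_0$ and
$$
\Psi=(\tilde F-V_0)^2-(F-V_0)^2=\tilde Q-Q+2d(\tilde F-\tilde V_0)+d^2.\tag{5.4}
$$
The function $\Psi$ contains the factor $\tilde F-F$. Cauchy's estimates on discs of radius $y_0/2$ give
$$
|\Psi|+|\Psi'|+|\Psi''|\le Cy_0^2\qquad\text{on }[0,L]+iy_0.\tag{5.5}
$$

**Step 2: A bound on the real axis.** Let $x_*\in(0,\tilde V_T)$ be the left preimage under $\tilde F$ of the base $\tilde V_0$. The map $\tilde F$ sends $[x_*,\tilde V_T]$ onto the closed slit, and $\tilde Q$ is Lipschitz with $\tilde Q(x_*)=0$. So the slit lies within $C(\tilde V_T-x_*)^{1/2}$ of its base. Its capacity is at least $b^2T/L$, and (H2) yields $\tilde V_T-x_*\ge c$.

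At $x_*+iy_0$ we have $|\tilde F-\tilde V_0|\le Cy_0^{1/2}$. By (5.2), $|\tilde F'|\ge cy_0^{-1/2}$ there. The identity
$$
2(\tilde F-\tilde V_0)\tilde F''=\tilde Q''-2\tilde F'^2
$$
then gives $|\tilde F''|\ge cy_0^{-3/2}$ at that point. On the other hand, (5.3)–(5.5) give $|d\,\tilde F''|\le Cy_0^{-1/2}$. Hence $|d|\le Cy_0$.

Now expand (5.4) to first order about $x+iy_0$ and evaluate at $x\in[0,L]$. By (5.3), the remainders for $Q$ and $\tilde Q$ are at most $C\int_0^{y_0}y^{1/2}dy$. The remainder for $\tilde F$ is at most $Cy_0^{1/2}$. Therefore
$$
|\Psi(x)|\le C\eta,\qquad\eta:=y_0^{3/2}.
$$

For $p,p'$ in the closed upper half-plane, $|p|\le\max|p\pm p'|$ and $\operatorname{dist}(p,\{p'\}\cup\mathbb R)\le\min|p\pm p'|$. It follows that
$$
|\tilde F(x)-V_0|\ \operatorname{dist}\big(\tilde F(x),\{F(x)\}\cup\mathbb R\big)\le C\eta,\qquad0\le x\le L.\tag{5.6}
$$
The same estimate holds with the two markets interchanged.

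**Step 3: Comparison of the intermediate hulls.** In Steps 3–5 we index hulls by capacity time. We may assume that the final times satisfy $S\le\tilde S$.

Given $s\le S$, choose $x_s\in[0,V_T]$ with $F([0,x_s])\cap\mathbb C^+=K_s$. By (H5), $\tilde F([0,x_s])\cap\mathbb C^+=\tilde K_{s'}$ for some $s'$.

Let $z\in\tilde K_{s'}\setminus K_s$ and $w=g_s(z)$. Koebe's theorem, (5.2) and (5.6) give
$$
\operatorname{Im}w\ |w-U(s)|\le C|z-V_0|\operatorname{dist}(z,K_s\cup\mathbb R)\le C\eta .
$$
Also $|w|\le C$. Such points lie in the union of the rectangles
$$
|\operatorname{Re}w-U(s)|\le2^j\sqrt\eta,\qquad0<\operatorname{Im}w\le C2^{-j}\sqrt\eta,\qquad0\le j\le C\log(1/\eta).
$$
This union is a hull. By (H1), its capacity is at most $\zeta:=C\eta\log(1/\eta)$.

Let $A=\operatorname{fill}(K_s\cup\tilde K_{s'})$. We have shown that $\operatorname{hcap}A-2s\le\zeta$. Interchanging the markets gives $\operatorname{hcap}A-2s'\le\zeta$. In particular $|2s-2s'|\le\zeta$.

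Put $\rho=\zeta^{1/3}$, and apply (H4) to the three consecutive pairs in $K_s,A,\tilde K_{s'},\tilde K_s$. For small $\delta$ we obtain
$$
|g_s(z)-\tilde g_s(z)|\le C\rho^2\qquad\text{whenever }s\le S\text{ and }\operatorname{Im}g_s(z)\ge\rho.\tag{5.7}
$$

**Step 4: Comparison of the drivers.** Both drivers are $C$-Lipschitz. Let $I\subset[0,S]$ be an interval of length $\rho^2/100$ with right endpoint $s_1$. Put $\Delta=U(s_1)-\tilde U(s_1)$, and choose $z$ with $g_{s_1}(z)=U(s_1)+i\rho$.

On $I$, the function $P=g_s(z)-U(s)$ satisfies $\operatorname{Im}P\ge\rho$ and $|P-i\rho|\le\rho/10$. By (5.7),
$$
\tilde g_s(z)-\tilde U(s)=P+\Delta+O(\rho^2).
$$
Integrate the difference of the two equations (2.1) over $I$, and use (5.7) at both endpoints. This gives
$$
\Big|\int_I\frac{2\Delta}{P(P+\Delta)}\,ds\Big|\le C\rho^2 .
$$
Both $P/(i\rho)$ and $(P+\Delta)/(i\rho+\Delta)$ are within $1/10$ of $1$. So the left side is at least $c\rho|\Delta|/|i\rho+\Delta|$. Thus $|\Delta|\le C\rho(\rho+|\Delta|)$, and $|\Delta|\le C\rho^2$ for small $\delta$. Since $I$ is arbitrary, $|U-\tilde U|\le C\rho^2$ on $[0,S]$.

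**Step 5: Return to calendar time.** The function $O(s)=g_s(0)$ satisfies $O'=-2/(U-O)$ with $U-O\ge1/L$, and likewise for $\tilde O$. Gronwall's inequality gives $|O-\tilde O|\le C\rho^2$ on $[0,S]$.

By (5.1), the calendar times that correspond to $s$ in the two markets differ by at most $C\rho^2$. So do the variances at those times. Since $\tilde V$ is Lipschitz,
$$
\|V-\tilde V\|_\infty\le C\rho^2\le Cy_0(\log N)^{2/3}\le C(\log N)^{5/3}/N .
$$

**Step 6: The lower bound.** Let $n=\lceil N\rceil$. Divide $[0,T]$ into $n+1$ equal intervals, and place on each a tent function $\varphi_j$ of height $c/n$. For small $c$, the function $V^e=1+\sum_je_j\varphi_j$ belongs to $\mathcal V$ for every $e\in[-1,1]^{n+1}$.

The first $n$ Taylor coefficients of $F^e$ at $-3/2$ are real and depend continuously on $e$. By the Borsuk–Ulam theorem, they agree for $e$ and $-e$ at some point $e$ on the boundary of the cube.

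The difference $F^e-F^{-e}$ is bounded by $C$ on $|z+3/2|<3/2$. By Schwarz's lemma it is at most $C3^{-n}\le\delta$ on $[-2,-1]$. By (3.2), the two curves then differ by at most $\delta$ on $[1,2]$, while $\|V^e-V^{-e}\|_\infty=2c/n$. ∎

## 6. Conclusion

For deterministic coefficients satisfying (A2), the Tikhonov path of the mean-variance problem carries exactly the information in a Loewner hull. When the hull is tame, the path identifies the market precisely if the hull is a slit.

For identical assets with constant excess return $b$, the number $\sqrt2\,b$ is both the optimal Hölder constant for the volatility and the critical volatility of variance for Heston paths. In the Lipschitz class the whole variance path can be recovered, but the worst-case error decays only like $|\log\delta|^{-1+o(1)}$. Hulls that are not tame, active constraints, and arbitrage-free random competitors are not covered here.

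## 7. Appendix

### 7.1. Proof of Lemma 5.4

Fix $t$, and for $0\le r\le t$ put $\Xi_r(w)=G_r(F_t(w))-V_r$. Thus $\Xi_t=w-V_t$ and $\Xi_0=F_t(w)-V_0$. Primes denote derivatives in $w$.

**Step 1: An identity.** By (3.1),
$$
\dot\Xi=\frac{b^2V}\Xi+b^2-\dot V,\qquad\dot\Xi'=-\frac{b^2V}{\Xi^2}\,\Xi' .
$$
The singular terms cancel in the logarithmic derivative of $\Xi\Xi'$. Hence
$$
\Xi_r\Xi_r'=(w-V_t)e^{h_r(w)},\qquad h_r(w)=\int_r^t\frac{\dot V_\tau-b^2}{\Xi_\tau(w)}\,d\tau.\tag{7.1}
$$

**Step 2: Time spent near the singularity.** We have
$$
\frac d{dr}\Xi^2=2b^2V+2(b^2-\dot V)\Xi .
$$
Choose $\rho_0>0$ so that this derivative has real part at least $b^2/L$ when $|\Xi|\le\rho_0$. It is also bounded there.

So there is $\tau_0>0$ with the following property. If $|\Xi|\le\rho_0/2$ somewhere in an interval of length at most $\tau_0$, then $|\Xi|\le\rho_0$ on the whole interval. On such an interval $\operatorname{Re}\Xi^2$ increases at rate at least $b^2/L$. Covering $[0,t]$ by a bounded number of intervals of length at most $\tau_0$ gives
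$$
\big|\{r\le t:|\Xi_r|\le\rho\}\big|\le C\rho^2\qquad\text{for all }\rho>0 .
$$
Consequently,
$$
\int_0^t\frac{dr}{|\Xi_r|}\le C,\qquad\int_0^t\frac{dr}{|\Xi_r|^3}\le\frac C{\min_r|\Xi_r|}.\tag{7.2}
$$
Thus $|h_r|\le C$, and (7.1) at $r=0$ proves (5.2).

**Step 3: Derivatives.** Take $t=T$ and $|w|\le L+2$. Each $\Xi_r$ maps $\mathbb C^+$ into itself, so the Schwarz–Pick lemma gives $y|\Xi_r'|\le|\Xi_r|$. With (7.1), this yields
$$
|\Xi_r|^2\ge cy|w-V_T| .
$$
Using (7.1) and (7.2) again,
$$
|F'|\le\frac{C|w-V_T|}{|\Xi_0|}\le Cy^{-1/2},\qquad
|h_0'|\le C|w-V_T|\int_0^T\frac{dr}{|\Xi_r|^3}\le Cy^{-1/2}.
$$
Since $Q'=2(w-V_T)e^{h_0}$, the bounds (5.3) follow. ∎

### 7.2. Verification of example (1.1)

The paths in (1.1) come from tracing the half-circle of [10, 11] in its two directions. They can also be checked directly.

Put $p=\sqrt{1-t}$ and $V=(k-p)(k-2p)$, with $k=3$ or $k=-1$. The equation $\dot a=-a/(a+V)$ becomes $da/dp=2pa/(a+V)$. Hence
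$$
\frac d{dp}\log\big(a+k(k-p)\big)=\frac{2p-k}{a+V}=\frac12\frac d{dp}\log\big(a+(k-p)^2\big).
$$
So the quantity $\big(a+k(k-p)\big)^2/\big(a+(k-p)^2\big)$ is constant. Comparing $p=0$ with $p=1$ gives, for both values of $k$,
$$
\varepsilon=\frac{(a_0+k(k-1))^2}{a_0+4}-k^2=\frac{a_0(a_0+3)}{a_0+4}.
$$
Substituting $a_0=\varepsilon(1+M)$ yields $\varepsilon M(1+M)+3M=1$.

## References

[1] L. Zhang and X. Li, A regularized BSDE method for constrained mean-variance portfolio selection, arXiv:2611.36038.

[2] X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, *Appl. Math. Optim.* 42 (2000).

[3] Y. Nakano, Inverse stochastic optimal controls, arXiv:2005.11485.

[4] E. Ekström and D. Hobson, Recovering a time-homogeneous stock price process from perpetual option prices, arXiv:0903.4833.

[5] G. F. Lawler, *Conformally Invariant Processes in the Plane*, AMS, 2005.

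[6] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.

[7] Ch. Pommerenke, On the Loewner differential equation, *Michigan Math. J.* 13 (1966).

[8] I. Hotta and S. Schleißinger, Problems related to conformal slit-mappings, arXiv:1811.12046.

[9] S. Schleißinger, *Embedding Problems in Loewner Theory*, arXiv:1501.04507.

[10] J. Lind, A sharp condition for the Loewner equation to generate slits, *Ann. Acad. Sci. Fenn. Math.* 30 (2005).

[11] W. Kager, B. Nienhuis and L. P. Kadanoff, Exact solutions for Loewner evolutions, *J. Stat. Phys.* 115 (2004).

[12] J. Lind, D. E. Marshall and S. Rohde, Collisions and spirals of Loewner traces, *Duke Math. J.* 154 (2010).

[13] S. Rohde and O. Schramm, Basic properties of SLE, *Ann. of Math.* 161 (2005).

[14] G. F. Lawler, O. Schramm and W. Werner, Conformal invariance of planar loop-erased random walks and uniform spanning trees, *Ann. Probab.* 32 (2004).

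[15] U. Franz, T. Hasebe and S. Schleißinger, Monotone increment processes, classical Markov processes, and Loewner chains, arXiv:1811.02873.

[16] S. Sheffield, Conformal weldings of random surfaces: SLE and the quantum gravity zipper, *Ann. Probab.* 44 (2016).

[17] P. K. Friz and A. Shekhar, On the existence of SLE trace: finite energy drivers and non-constant κ, arXiv:1511.02670.

[18] C. Wong, Smoothness of Loewner slits, *Trans. Amer. Math. Soc.* 366 (2014).

[19] N. Mandache, Exponential instability in an inverse problem for the Schrödinger equation, *Inverse Problems* 17 (2001).

[20] A. del Monaco and P. Gumenyuk, Chordal Loewner equation, arXiv:1302.0898.
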